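\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf A}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\errA}{\mathrm{err}_A}
\newcommand{\errQ}{\mathrm{err}_Q}
\newcommand{\plug}{\mathrm{plug}}

\title{\bf A Counting Approach to the Consistency of the Joint MLE in Structured Latent Attribute Models}
\author{Claude}
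\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured latent attribute models explain binary responses through a binary attribute profile for each subject and a binary loading vector for each item. The main theorem of \citet{gu2023} states that the joint maximum likelihood estimator (MLE) recovers both when the numbers of subjects, items and attributes, $N$, $J$ and $K$, grow together. We give a short and elementary proof that treats the two-parameter and multi-parameter models at once. It consists of one union bound and two counting arguments on the cube $\{0,1\}^K$. It needs no bounds keeping the response probabilities away from $0$ and $1$, and it replaces the original rate by the faster rate $K/J+(\log N)/N$. We also show that the original bound for the loadings, and one reading of the bound for the response probabilities, are false when single-attribute items are very scarce. We prove these two bounds under a condition that holds whenever the original theorem asserts consistency of the profiles.
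\end{abstract}

\section{Introduction}

\paragraph{Joint Estimation of Discrete Latent Structure.}
In cognitive diagnosis, a subject either has or lacks each of $K$ skills, and a test item calls on some of them. A structured latent attribute model (SLAM) records the skills of $N$ subjects in a binary matrix $\bA$ and the requirements of $J$ items in a binary matrix $\bQ$. The joint MLE maximizes the likelihood over both matrices and the item parameters. Theorem 1 of \citet{gu2023} bounds its error in the response probabilities, in the rows of $\bQ$ and in the rows of $\bA$, with $N$, $J$ and $K$ all allowed to diverge. The theorem has recently served as the theoretical basis for diagnostic evaluation of language models \citep{liu2026}.

\paragraph{The Profile Likelihood Approach.}
The original proof adapts an argument of \citet{choi2012} for block models. It shows that the profile log-likelihood is uniformly close to its population version, using a large deviation bound for a sum of Kullback--Leibler divergences and Bernstein's inequality for a remainder. It then studies, item by item, the table of true against fitted classes. This takes seven steps and six lemmas, with a further case analysis for multi-parameter models. \citet{cui2025} follow a similar plan for a least squares estimator, with $\bQ$ known and $K$ fixed, and \citet{zeng2023} prove consistency of the joint MLE in latent class models without a $\bQ$-matrix. Neither paper has to recover $\bQ$, and we know of no other proof of the theorem.

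\paragraph{Our Contributions.}
This paper makes two contributions.
\begin{enumerate}
\item We prove the theorem, with faster rates, by three short lemmas. First, the fitted probability matrix lies in a finite set, so a union bound places it near the truth. Second, $K$ well-fitted single-attribute items define a map of $\{0,1\}^K$ that sends most fitted profiles to the true ones. This map is almost onto, which forces it to permute the coordinates. Third, an item with a wrong loading vector is fitted wrongly on a subcube of bounded codimension, so such items are few. No uniform approximation of the likelihood is needed, and the only probabilistic tool is the union bound.
\item We correct the statement. Its bound for $\bQ$ does not involve the proportion of single-attribute items, and it fails when that proportion is too small. So does one reading of its bound for the response probabilities in the multi-parameter model. We prove both under a condition implied by the one that \citet{gu2023} state for consistency. Our counterexample shows that this condition cannot in general be relaxed by more than a logarithmic factor. The other assertions need no such condition.
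\end{enumerate}

Section \ref{sec-setup} describes the models, Section \ref{sec-main} defines the estimator and states the results, and Section \ref{sec-disc} concludes. The Supplement contains complete proofs, which use no result from the literature. Numbered statements of \citet{gu2023} refer to the arXiv version.

\section{Setup of the Models}\label{sec-setup}

\paragraph{Response Functions and Two Examples.}
Let $\ba_i\in\{0,1\}^K$ be the $i$th row of $\bA$ and $\bq_j\in\{0,1\}^K$ the $j$th row of $\bQ$, and put $S_j=\{k:q_{j,k}=1\}$. Item $j$ is \emph{pure} if $\bq_j$ is a standard basis vector $\be_k$. Each item has a response function $\theta_j:\{0,1\}^K\to[0,1]$. The data $\bR=(r_{i,j})$ are independent Bernoulli variables with means $P_{i,j}=\theta_j(\ba_i)$, which we collect in $\bP$. We write $\succeq$ for the coordinatewise order and $\circ$ for the coordinatewise product.

\begin{example}[Two-parameter model]\label{ex-two}
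In the DINA model \citep{junker2001},
\[
\theta_j(\bal)=\theta_j^-+(\theta_j^+-\theta_j^-)\,I(\bal\succeq\bq_j),\qquad 0\le\theta_j^-\le\theta_j^+\le1.
\]
The DINO model \citep{templin2006} becomes this model when all attributes and responses are complemented \citep{chen2015}, so it needs no separate treatment.
\end{example}

\begin{example}[Multi-parameter model]\label{ex-mult}
Here $\theta_j(\bal)$ is an arbitrary function of $\bal\circ\bq_j$. The usual expansion into all main effects and interactions, with an identity link \citep{delatorre2011} or a logistic link \citep{henson2009}, is a parametrization of such functions.
\end{example}

\section{The Joint MLE and Its Consistency}\label{sec-main}

\paragraph{The Estimator.}
The likelihood of a matrix $\bP'\in[0,1]^{N\times J}$ is
\[
L_{\bR}(\bP')=\prod_{i,j}(P'_{i,j})^{r_{i,j}}(1-P'_{i,j})^{1-r_{i,j}}.
\]
From now on plain symbols denote the truth and hats denote a fit. A joint MLE is any fit $(\hat\bA,\hat\bQ,\hat\theta_1,\ldots,\hat\theta_J)$ of the given model that maximizes $L_{\bR}(\hat\bP)$, where $\hat P_{i,j}=\hat\theta_j(\hat\ba_i)$. As in \citet{gu2023}, $\hat\bQ$ is unrestricted in the two-parameter model, and $|\hat S_j|\le|S_j|$ is imposed in the multi-parameter model. Pure items are oriented like the truth:
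\begin{equation}\label{eq-orient}
\{\hat\theta_j(\one)-\hat\theta_j(\zero)\}\{\theta_j(\one)-\theta_j(\zero)\}\ge0\quad\text{for every pure item } j.
\end{equation}
A maximizer exists by compactness, and our results hold for every maximizer. By continuity, they also cover any maximizer under the strict constraints $\hat\theta_j^+>\hat\theta_j^-$ or $0<\hat\theta_j<1$.

\begin{remark}[Orientation]
Condition \eqref{eq-orient} is automatic in the two-parameter model, and whenever true and fitted response functions are nondecreasing. In the multi-parameter model some such convention is necessary, because an attribute can be complemented without changing the likelihood. \citet{gu2023} impose an order constraint for this purpose in Steps 5--6 of their multi-parameter proof. If \eqref{eq-orient} is dropped, our proof gives Theorem \ref{thm} up to permuting and complementing attributes.
\end{remark}

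\paragraph{Assumptions and Losses.}
We use Assumptions 2 and 3 of \citet{gu2023}. Their Assumption 1, that all response probabilities lie in $[J^{-d},1-J^{-d}]$, is not needed.

\begin{assumption}\label{as-gap}
There is $\beta_J>0$ such that the following holds for every $j$. In the two-parameter model, $\bq_j\ne\zero$ and $(\theta_j^+-\theta_j^-)^2\ge\beta_J$. In the multi-parameter model, $\{\theta_j(\bal)-\theta_j(\bal')\}^2\ge\beta_J$ whenever $\bal\circ\bq_j\neq\bal'\circ\bq_j$.
\end{assumption}

\begin{assumption}\label{as-design}
For each $k$, at least $\delta_JJ>0$ items have $\bq_j=\be_k$. Each pattern in $\{0,1\}^K$ is the profile of at least $p_NN$ subjects, where $p_N\ge\epsilon2^{-K}$. Every item has $|S_j|\le K_0$. Here $\epsilon>0$ and $K_0$ are constants.
\end{assumption}

The requirement $\bq_j\ne\zero$ says that both parameters of a two-parameter item occur. It is implicit in \citet{gu2023}, where each such item induces exactly two classes, and without it the gap condition would say nothing about the item. The assumptions force $\beta_J,\delta_J,p_N,\epsilon\le1\le K_0$ and $2^K\le N$.

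Our losses are
\[
\errA=\frac1N\sum_{i}I(\hat\ba_i\ne\ba_i),\quad
\errQ=\frac1J\sum_{j}I(\hat\bq_j\ne\bq_j),\quad
D(\bP')=\frac1{NJ}\sum_{i,j}(P'_{i,j}-P_{i,j})^2.
\]
Part (a) of the original theorem concerns the response probabilities under the fitted $(\hat\bQ,\hat\bA)$ and the true item parameters. These have two readings, and we treat both. Call two subjects members of the same \emph{fitted class} of item $j$ if they share the value of $I(\hat\ba_i\succeq\hat\bq_j)$ in the two-parameter model, or of $\hat\ba_i\circ\hat\bq_j$ in the multi-parameter model. The original proof uses the matrix $\bar\bP$ obtained by averaging each column of $\bP$ over its fitted classes. Direct substitution gives instead
\[
P^{\plug}_{i,j}=\theta_j^-+(\theta_j^+-\theta_j^-)I(\hat\ba_i\succeq\hat\bq_j)
\qquad\text{or}\qquad
P^{\plug}_{i,j}=\theta_j(\hat\ba_i\circ\hat\bq_j),
\]
in the two models respectively.

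\paragraph{Main Results.}
Limits are taken as $N,J\to\infty$, and $K$ may vary with them. Put
\[
\rho=\frac KJ+\frac{\log N}{N}.
\]

\begin{theorem}[Error bounds under either model]\label{thm}
Under Assumptions \ref{as-gap} and \ref{as-design}, the following hold after one permutation of the fitted attributes.
\begin{itemize}
\item[(a)] $D(\bar\bP)\le D(\hat\bP)=O_P(\rho)$. In the two-parameter model, $D(\bP^{\plug})=O_P(\rho/\beta_J)$.
\item[(b)] Each of $\errA$, $\errQ$ and $D(\bP^{\plug})$ is $O_P\{\rho/(\beta_J\delta_J)\}$.
\item[(c)] If $\rho=o(\beta_J\delta_J)$, then $\errQ$ and $D(\bP^{\plug})$ are $O_P(\rho/\beta_J)$.
\end{itemize}
\end{theorem}

To state the original rates, let $M=(NJ)^{-1}\sum_{i,j}P_{i,j}$, fix $\epsilon'>0$, and put
\[
\gamma_J=(\log J)^{1+\epsilon'}\sqrt{M\log(2^K)/J}.
\]

\begin{corollary}[Theorem 1 of \citealp{gu2023}, corrected]\label{cor}
Suppose also that $\sqrt J=O(\sqrt MN^{1-c})$ for some $c\in(0,1)$ and that $K=o(MJ\log J)$. Then $\rho=o(\gamma_J)$, and the following hold after one permutation of the fitted attributes.
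\begin{itemize}
\item[(a)] $D(\bar\bP)=o_P(\gamma_J/\beta_J)$. The same bound holds for $D(\bP^{\plug})$ in the two-parameter model, and also in the multi-parameter model if $\gamma_J/(\beta_J\delta_J)=O(1)$.
\item[(b)] We have
\[
\errA=o_P\Big(\frac{\gamma_J}{\beta_J\delta_J}\Big),\qquad
\errQ=o_P\Big(\frac{\gamma_J}{\beta_Jp_N}\Big),
\]
the latter provided that $\gamma_J/(\beta_J\delta_J)=O(1)$ or $p_N=O(\delta_J)$.
\end{itemize}
\end{corollary}

The proviso $\gamma_J/(\beta_J\delta_J)=O(1)$ says exactly that the bound for $\errA$ implies consistency. It is absent from the original statement, although the discussion after that statement requires $\gamma_J/(\beta_J\delta_J)\to0$ for consistency. The next result shows that the provisos cannot be deleted. When one attribute is barely measured, the MLE gains more by using it to fit noise in the other items.

\begin{proposition}[Scarce pure items]\label{prop}
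Let $K=2$, let each pattern be the profile of $N/4$ subjects, and let $J=\lceil N^{3/2}\rceil$. Let $s$ items have $\bq_j=\be_2$ and the others $\bq_j=\be_1$, where $1\le s=o(\sqrt N)$. Let $P_{i,j}$ be $3/4$ if subject $i$ has the attribute of item $j$, and $1/4$ otherwise. Under either model, with probability tending to one, every joint MLE has $\errQ\ge(\log N)^{-2}$ under both labelings of the attributes. In the multi-parameter model it also has $D(\bP^{\plug})\ge(\log N)^{-2}/8$.
\end{proposition}

This example meets all the hypotheses of the original theorem, with $M=1/2$, $\beta_J=p_N=c=1/4$ and $\delta_J=s/J$. That theorem would give $\errQ=o_P\{N^{-3/4}(\log N)^{1+\epsilon'}\}$. In the other direction, Theorem \ref{thm}(c) applies to the same design as soon as $s/(\sqrt N\log N)\to\infty$.

\begin{remark}[Origin of the ideas]
Bounding an MLE over a discrete set through the Hellinger affinity is classical; see \citet{barron1991}, and \citet{soni2016} for matrix factor models. Rates of the same kind as $\rho$ are known for least squares biclustering \citep{gao2016}. Converting a squared error into a count of misclassifications by separation is standard in clustering \citep[e.g.,][]{lei2015}. Lemma 4(a) of \citet{gu2023} uses the distinctness of the $2^K$ patterns to identify an identity block of $\bQ$ from error-free ideal responses. Our Lemma \ref{lem-A} is a version of that observation which tolerates a constant fraction of errors. This tolerance lets us apply it just once, to a single set of $K$ items, and so obtain one permutation for all subjects and items.
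\end{remark}

\section{Discussion}\label{sec-disc}

The likelihood enters the proof of Theorem \ref{thm} only through the bound on $D(\hat\bP)$. The rest is deterministic and applies to any fit that satisfies the constraints. A bound on the squared error of a computationally feasible estimator would therefore give bounds for its $\hat\bA$ and $\hat\bQ$ at once. We have not treated the misspecified setting of Theorems 2 and 3 of \citet{gu2023}, since our union bound uses the fact that the truth is one of the candidate fits. We also leave open whether the factor $\log N$ in $\rho$ can be removed for the joint MLE.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\Large\bf Supplement: Technical Proofs}
\end{center}

\section{Proof of Theorem \ref{thm} and Corollary \ref{cor}}

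\noindent\textbf{Outline.}
Step 1 bounds $D(\hat\bP)$ and converts the bound into a count of errors. Step 2 recovers $\bA$, Step 3 recovers $\bQ$, and Step 4 collects the bounds. Put $\kappa=\epsilon4^{-K_0}$. We repeatedly use the following consequence of Assumption \ref{as-design}:
\begin{equation}\label{eq-mass}
\frac{\#\{i:\ba_i\in E\}}{N}\ge\epsilon\,\frac{|E|}{2^K}\qquad\text{for every }E\subseteq\{0,1\}^K.
\end{equation}

\medskip
\noindent\textbf{Step 1: The fitted probabilities.}

\begin{lemma}\label{lem-P}
With probability tending to one, every joint MLE has $D(\hat\bP)\le C\rho$, where $C$ depends only on $K_0$.
\end{lemma}

\begin{proof}
Suppose the value $v$ occurs in column $j$ of $\hat\bP$ for exactly $n\ge1$ subjects, of whom $m$ have $r_{i,j}=1$. They contribute the factor $v^m(1-v)^{n-m}$ to the maximal likelihood, which is positive. Hence $v=m/n$. Otherwise, moving the value $v$ of $\hat\theta_j$ slightly toward $m/n$ would increase this factor while preserving all ties and inequalities among the values of $\hat\theta_j$, and so all constraints.

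Thus $\hat\bP$ is determined by $\hat\bA$, $\hat\bQ$, and one such fraction for each of the at most $2^{K_0}$ fitted classes of each item. It lies in a nonrandom set of at most
\[
\Lambda=2^{(N+J)K}(N+1)^{2^{K_0+1}J}
\]
matrices. Since $2^K\le N$, we have $\log\Lambda=O(NJ\rho)$.

For $x,y\in[0,1]$, the Cauchy--Schwarz inequality gives
\[
\sqrt{xy}+\sqrt{(1-y)(1-x)}\le\sqrt{(x+1-y)(y+1-x)}=\sqrt{1-(x-y)^2}\le e^{-(x-y)^2/2}.
\]
So for a fixed matrix $\bP'$, summing over all data matrices and factorizing over the entries,
\[
\mathbb P\{L_{\bR}(\bP')\ge L_{\bR}(\bP)\}\le\sum_{\bR}\sqrt{L_{\bR}(\bP)L_{\bR}(\bP')}\le e^{-NJD(\bP')/2}.
\]
This is at most $\Lambda^{-2}$ if $NJD(\bP')>4\log\Lambda$. Since $L_{\bR}(\hat\bP)\ge L_{\bR}(\bP)$, the union bound gives $NJD(\hat\bP)\le4\log\Lambda$ with probability at least $1-1/\Lambda$.
\end{proof}

Now round the fit. Let $t_j(\bal)$ be the value of the true function $\theta_j$ nearest to $\hat\theta_j(\bal)$, taking the smaller in a tie. Then $t_j$ is a nondecreasing function of $\hat\theta_j$. Define
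\[
u_j=\frac1N\#\{i:t_j(\hat\ba_i)\ne P_{i,j}\},\qquad u=\frac1J\sum_ju_j.
\]
If $t_j(\hat\ba_i)\ne P_{i,j}$, then $\sqrt{\beta_J}\le|t_j(\hat\ba_i)-P_{i,j}|\le2|\hat P_{i,j}-P_{i,j}|$ by Assumption \ref{as-gap}. Therefore
\begin{equation}\label{eq-round}
u_j\le\frac4{\beta_JN}\sum_i(\hat P_{i,j}-P_{i,j})^2,\qquad u\le\frac{4D(\hat\bP)}{\beta_J}=O_P\Big(\frac{\rho}{\beta_J}\Big).
\end{equation}
Permuting the fitted attributes does not change any $u_j$.

\bigskip
\noindent\textbf{Step 2: The attribute profiles.}

\begin{lemma}\label{lem-A}
If $u/\delta_J\le\kappa/2$, then $\errA\le u/\delta_J$ after a permutation of the fitted attributes.
\end{lemma}

\begin{proof}
For each $k$, let $j(k)$ minimize $u_j$ among the items with $\bq_j=\be_k$. These $K$ groups of items are disjoint and each has at least $\delta_JJ$ members, so $\sum_ku_{j(k)}\le u/\delta_J$. Define a map $g=(g_1,\ldots,g_K)$ from the cube $\{0,1\}^K$ to itself by
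\[
g_k(\bal)=I\{t_{j(k)}(\bal)=\theta_{j(k)}(\one)\}.
\]
If $t_{j(k)}(\hat\ba_i)=P_{i,j(k)}$, then $g_k(\hat\ba_i)=a_{i,k}$. Hence
\begin{equation}\label{eq-decode}
\frac1N\#\{i:g(\hat\ba_i)\ne\ba_i\}\le\frac u{\delta_J}\le\frac\epsilon8.
\end{equation}
Every subject whose true profile is outside the image of $g$ is counted here. By \eqref{eq-mass}, \emph{the image of $g$ covers at least $7/8$ of the cube.}

The image thus contains at least $\frac38\cdot2^K$ patterns with $k$th coordinate $0$, and at least as many with $k$th coordinate $1$. So $g_k$ takes each of its two values on at least $3/8$ of the cube. On the other hand, $g_k$ is a function of $I(\bal\succeq\hat\bq_{j(k)})$; in the multi-parameter model this is because $|\hat S_{j(k)}|\le1$. It follows that $3/8\le2^{-|\hat S_{j(k)}|}\le5/8$, so $\hat S_{j(k)}$ has a single element $\pi(k)$. Hence $g_k(\bal)$ is $\alpha_{\pi(k)}$ or $1-\alpha_{\pi(k)}$. Since rounding is nondecreasing, \eqref{eq-orient} excludes the second possibility.

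Finally $\pi$ is injective, as otherwise the image of $g$ would cover at most half of the cube. So $g$ permutes the coordinates, and \eqref{eq-decode} is the claim.
\end{proof}

\medskip
\noindent\textbf{Step 3: The loading vectors.}

\begin{lemma}\label{lem-Q}
If $\errA\le\kappa/2$, then $\errQ$ and $D(\bP^{\plug})$ are at most $2u/\kappa$.
\end{lemma}

\begin{proof}
Call item $j$ \emph{good} if $\hat\bq_j=\bq_j$ and $t_j=\theta_j$, and \emph{bad} otherwise. We claim that for a bad item, $t_j$ and $\theta_j$ differ throughout a subcube obtained by fixing at most $2K_0$ coordinates.

\emph{Case (a): $|\hat S_j|\le|S_j|$.} The function $\theta_j$ depends on every coordinate in $S_j$, while $t_j$ depends only on those in $\hat S_j$. So $t_j=\theta_j$ would give $S_j\subseteq\hat S_j$, hence $S_j=\hat S_j$, and the item would be good. The two functions therefore differ at some pattern, and then at every pattern that agrees with it on $S_j\cup\hat S_j$.

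\emph{Case (b): $|\hat S_j|>|S_j|$.} This occurs only in the two-parameter model. Take $l\in\hat S_j\setminus S_j$. On the half-cube $\{\alpha_l=0\}$, the function $t_j$ is constant and $\theta_j$ is not. They differ at some pattern there, and then at every pattern that agrees with it on $S_j\cup\{l\}$.

By the claim and \eqref{eq-mass}, a bad item has $t_j(\ba_i)\ne P_{i,j}$ for at least $\kappa N$ subjects. At least $\kappa N/2$ of them have $\hat\ba_i=\ba_i$, so $1\le2u_j/\kappa$. A good item has $P^{\plug}_{i,j}=t_j(\hat\ba_i)$ for all $i$. For either kind of item, both $I(\hat\bq_j\ne\bq_j)$ and $N^{-1}\sum_i(P^{\plug}_{i,j}-P_{i,j})^2$ are thus at most $2u_j/\kappa$. Averaging over $j$ proves the lemma.
\end{proof}

\medskip
\noindent\textbf{Step 4: Conclusion.}

\begin{proof}[Proof of Theorem \ref{thm}]
If $u/\delta_J\le\kappa/2$, Lemmas \ref{lem-A} and \ref{lem-Q} give one permutation under which
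\[
\errA\le u/\delta_J,\qquad\errQ\le2u/\kappa,\qquad D(\bP^{\plug})\le2u/\kappa.
\]
By \eqref{eq-round}, this case has probability tending to one when $\rho=o(\beta_J\delta_J)$, and (c) follows. In the other case $2u/(\kappa\delta_J)>1$. So the three losses are at most $2u/(\kappa\delta_J)$ in both cases, which proves (b).

For (a), each column of $\hat\bP$ is constant on the fitted classes, and $\bar\bP$ is the matrix with this property closest to $\bP$. Hence $D(\bar\bP)\le D(\hat\bP)=O_P(\rho)$. In the two-parameter model, $t_j$ is a nondecreasing function of $I(\bal\succeq\hat\bq_j)$ with values in $\{\theta_j^-,\theta_j^+\}$. If it is not constant, then $P^{\plug}_{i,j}=t_j(\hat\ba_i)$ for all $i$. If it is constant, then $u_j\ge\kappa$ by \eqref{eq-mass}, because $\theta_j$ takes each of its values on at least a fraction $2^{-K_0}$ of the cube. Either way $N^{-1}\sum_i(P^{\plug}_{i,j}-P_{i,j})^2\le u_j/\kappa$, so $D(\bP^{\plug})\le u/\kappa$.
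\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The two scaling conditions give
\[
\frac{K/J}{\gamma_J}=O\Big(\frac1{\log J}\sqrt{\frac K{MJ}}\Big)=o(1),\qquad
\frac{(\log N)/N}{\gamma_J}=O\Big(\frac{\log N}N\sqrt{\frac JM}\Big)=O\Big(\frac{\log N}{N^c}\Big)=o(1).
\]
So $\rho=o(\gamma_J)$. Parts (a) and (b) of Theorem \ref{thm} now give the unconditional assertions, and the bound for $\errQ$ when $p_N=O(\delta_J)$. If $\gamma_J/(\beta_J\delta_J)=O(1)$, then $\rho=o(\beta_J\delta_J)$, and part (c) gives the remaining assertions because $p_N\le1$.
\end{proof}

\section{Proof of Proposition \ref{prop}}

This section is not used in the proof of Theorem \ref{thm}. Let $\ell_B$ denote the log-likelihood of the items in a set $B$. Put $b=s+J/(\log N)^2$, and note that $N$, $sN$ and $b\log N$ are all $o(J)$.

\medskip
\noindent\textbf{Step 1: Three likely events.}
With probability tending to one, the following hold for every joint MLE, with a constant $C'$ and a nonrandom $o(J)$ term.
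\begin{itemize}
\item[(i)] All but at most $J/10$ items satisfy $\sum_i(\hat P_{i,j}-P_{i,j})^2\le C'\log N$. Call these items \emph{accurate}.
\item[(ii)] Subject $1$ gives each of the responses $0$ and $1$ at least $J/5$ times.
\item[(iii)] $\ell_B(\hat\bP)\le\ell_B(\bP)+o(J)$ for every set $B$ of at most $b$ items.
\end{itemize}
Statement (i) follows from Lemma \ref{lem-P}, as $NJ\rho=O(J\log N)$, and (ii) follows from Chebyshev's inequality. For (iii), count as in Lemma \ref{lem-P}. The set $B$ and the corresponding columns of $\hat\bP$ range over a nonrandom set of size at most $\Lambda'=4^N\{4(J+1)(N+1)^4\}^b=e^{o(J)}$. The likelihood ratio of each possibility against the truth has mean one. By Markov's inequality and the union bound, none exceeds $(\Lambda')^2$, with probability at least $1-1/\Lambda'$.

\medskip
\noindent\textbf{Step 2: A maximizer with few wrong rows.}
Assume (i)--(iii), let $N$ be large, and suppose that a joint MLE has $\errQ<(\log N)^{-2}$ under some labeling. Let $G=\{j:\hat\bq_j=\bq_j=\be_1\}$ and let $B$ be its complement, so that $|B|\le b$. Each $j\in G$ has fitted values $\hat\theta_j^-\le\hat\theta_j^+$ at $\alpha_1=0$ and $\alpha_1=1$, by \eqref{eq-orient}.

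Take any accurate $j\in G$; such items exist since $J/10+b<J$. By \eqref{eq-round}, $Nu_j=O(\log N)$. A constant $t_j$ would give $u_j=1/2$, so $t_j=\theta_j$. Hence $\hat a_{i,1}\ne a_{i,1}$ for only $O(\log N)$ subjects. In particular, at least $N/3$ subjects have $\hat a_{i,1}=a_{i,1}=1$, and at least $N/3$ have $\hat a_{i,1}=a_{i,1}=0$. Accuracy then gives $\hat\theta_j^+\ge2/3$ and $\hat\theta_j^-\le1/3$.

\medskip
\noindent\textbf{Step 3: A better fit.}
Give subject $1$ the profile $(1,0)$, and every other subject $i$ the profile $(\hat a_{i,1},\hat a_{i,1})$.

For $j\in G$, keep the values $\hat\theta_j^\pm$, and use the loading $\be_1$ if $r_{1,j}=1$ and $\be_2$ if $r_{1,j}=0$. Only the likelihood factor of subject $1$ can change, and it does not decrease. It at least doubles if $j$ is accurate and $r_{1,j}\ne\hat a_{1,1}$. By (i) and (ii), $\ell_G$ increases by at least $(J/10-b)\log2$.

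For $j\in B$, use the loading $\be_1$ with the values $1/4$ and $3/4$. These columns differ from those of $\bP$ in $O(b\log N+sN)=o(J)$ entries, and each such entry changes the log-likelihood by at most $\log3$. By (iii), the new value of $\ell_B$ is at least $\ell_B(\hat\bP)-o(J)$.

The new fit satisfies the constraints of both models, and its log-likelihood exceeds the maximum by at least $(J/10)\log2-o(J)>0$. This contradiction proves that $\errQ\ge(\log N)^{-2}$.

Finally, in the multi-parameter model a wrong row $\hat\bq_j$ has at most one nonzero entry, so it omits the true attribute of item $j$. Then $P^{\plug}_{i,j}=1/4$ for all $i$, while $P_{i,j}=3/4$ for half of the subjects. Hence $D(\bP^{\plug})\ge\errQ/8$. \qed

\end{document}
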